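# Gradient Inference by Doubling: Summing Phantoms in Logarithmically Many Runs for Programs with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Phantom estimators differentiate the expected output of a probabilistic program by rerunning it once for each of its $n$ parameter-dependent random choices. Keeping a single rerun preserves unbiasedness but can multiply the variance by a factor of order $n$. Gradient inference treats the sum over reruns as an inference problem, which raises the question of how many runs that problem requires.

This article introduces the *doubling estimator*. For a scalar parameter and choices with bounded scores, it is unbiased and uses $O(\log n)$ runs in expectation. Suppose further that the choices are coin flips whose log-odds move at a common constant speed. Then its variance is at most $\lceil\log_2 n\rceil V_*$ on every such program, where $V_*$ is the mean of the variances of the right and left full phantom estimators. These two estimators are the result of exact inference given the program's random seeds, so $O(\log^2 n)$ runs suffice to match that inference. We also prove that any black-box estimator within a polylogarithmic factor of $V_*$ needs $\Omega(\log n/\log\log n)$ runs. Estimators built from fresh samples, antithetic samples and single-flip changes need $n/\mathrm{polylog}(n)$ runs.

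## 1 Introduction

Let a probabilistic program depend on a real parameter $\theta$, and let $\ell(\theta)$ be its expected output. An unbiased *gradient estimator* is a random variable with mean $\ell'(\theta)$. Its efficiency is governed by the product of its variance and the number of program runs it consumes.

### 1.1 The Challenge of Inference Cost

Discrete choices defeat pathwise differentiation, and two classical remedies are available [20]. The score function estimator [11] needs one run, but often has high variance. *Phantom* estimators [9, 12, 14] change each choice in turn, replay the rest of the program, and add up the weighted changes in output. They often have much lower variance, but take up to $n+1$ runs for $n$ choices. Randomized phantoms [3, 9, 18] keep one change and give up that advantage.

Arya, Huot, Schauer, Lew and Saad [2] recast this trade-off as a choice of inference algorithm. Their system, GradInf, fixes a primal run and infers the effect of a perturbation on a coupled run. Its variable elimination scheme achieves low variance on a queue because the coupled state takes only two values per step. Its sequential Monte Carlo schemes use hand-designed twist functions. This leaves open whether the benefit of exact inference can be obtained cheaply when the program has no known structure.

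### 1.2 Our Approach

We seek an inference algorithm that

- **(A1)** treats the program as a black box, apart from replaying it on chosen seeds and reading derivatives along one run;
- **(A2)** is comparable to exact inference on each individual program.

The doubling estimator starts from one phantom, on average, and adds logarithmically many control variates. Each is the difference of two runs in which many choices are resampled together. To first order, the control variates supply exactly the phantoms that were omitted. The remaining error is controlled by the gap between the right and left phantom estimators.

**Table 1.** Guarantees for programs with $n\ge4$ flips of constant speed (§5), where $K=\lceil\log_2 n\rceil$. The last column is mean squared error divided by $V_*$. The lower bounds apply to guarantees $r\ge1$ that hold on all such programs, and $c>0$ is an absolute constant.

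| Estimator | Expected runs | Ratio to $V_*$ |
|---|---|---|
| Full phantom, averaging the two sides' variances | at most $n+1$ | $1$ |
| Score, RLOO, DisARM, randomized phantom, BitFlip | $q$ | $r\ge cn/q$ |
| Any black-box estimator | $q$ | $r\ge c\,(2q)^{-2q}\sqrt{n/\log n}$ |
| **Doubling** | at most $2K+2$ | at most $K$ |
| **Mean of $K$ copies of doubling** | at most $2K(K+1)$ | at most $1$ |

### 1.3 Contributions

- **Algorithm.** We give an unbiased estimator for programs with bounded scores, with an explicit bound on its excess variance (Theorem 4.1). Choices may depend on earlier choices, and the output need not be smooth in them.
- **Comparison with Exact Inference.** For flips of constant speed, the variance is within a factor $\lceil\log_2 n\rceil$ of $V_*$ (Theorem 5.2). Weaker factors hold for unequal speeds, and for history-dependent speeds under a stability condition.
- **Lower Bounds.** In the black-box model, the number of runs is optimal up to a factor $O(\log\log n)$ among estimators within a polylogarithmic factor of $V_*$. The standard estimators of Table 1 need exponentially more runs (Theorem 6.1).

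## 2 Overview of Doubling

**Example Model.** The queue of [2] has length $X$. At each of $n$ steps, it grows with probability $\theta/(\theta+\min(25,X))$ and shrinks otherwise. Step $t$ makes this decision using a uniform seed $z_t$. Let $F(z)$ be any function of the resulting trajectory.

**Step 1: Writing the Gradient as a Sum of Phantoms.** Draw a second seed vector $z'$. Let $\Delta_t$ be the change in $F$ when $z_t$ alone is replaced by $z'_t$. There are signs $\xi_t$, computable from one run, for which $\frac1{2\theta}\sum_t\xi_t\Delta_t$ is unbiased for $\ell'(\theta)$. Evaluating this sum directly takes $n$ further runs.

**Step 2: Splitting Each Weight.** Hold a tournament in which every remaining step tosses a fair sign in each round, and leaves on tossing $+1$. Give round $k$ the stake $2^k$. A step that leaves in round $m$ has total winnings
$$-1-2-\dots-2^{m-1}+2^m=1 .$$
After $\lceil\log_2 n\rceil$ rounds, at most one step remains on average, and we evaluate the survivors' phantoms directly. The full sum is thus a combination of the survivors' phantoms and one randomly signed sum per round.

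**Step 3: Evaluating a Signed Sum with Two Runs.** In each round, resample all steps with a positive sign in one run, and all steps with a negative sign in another. Subtract the outputs. If the effects of different steps were additive, this would give the signed sum exactly. In any case, the error has mean zero by symmetry.

**Step 4: Bounding the Error.** The signs $\xi_t$ depend on the seeds, but multiplying them by fair signs erases that dependence. Each resampled set is therefore independent of the seeds, and each rerun has the law of an ordinary run. Round $k$ resamples a given pair of steps together with probability of order $4^{-k}$, which cancels the squared stake. Every round then contributes at most the same interaction energy. That energy is already present in the variance of the full phantom estimators.

## 3 Core Program Model

**Programs.** A program draws parameter-free randomness $\omega$, which may include reparameterized continuous noise. It also draws independent uniform seeds $z=(z_1,\dots,z_n)$. At *site* $t$, it uses $z_t$ to sample an outcome $x_t$ from a density $p_t(\,\cdot\mid\theta,h_t)$, where $h_t=(\omega,x_1,\dots,x_{t-1})$ is the history. It returns $f(\theta;\omega,x)$. Shorter executions are padded with deterministic sites.

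Fix $\theta$, and write $F(z)$ for the output as a function of the seeds, suppressing $\omega$. A *run* is one evaluation of $F$. Forward-mode automatic differentiation of the primal run gives
$$\dot f=\partial_\theta f(\theta;\omega,x),\qquad s_t(y)=\partial_\theta\log p_t(y\mid\theta,h_t).$$

**Standing Assumptions.** We assume throughout that:

1. $F$ and $\dot f$ are square integrable.
2. The usual score identities hold: $\mathbb E[s_t(x_t)\mid h_t]=0$ and $\ell'(\theta)=\mathbb E[\dot f+F\sum_ts_t(x_t)]$.
3. There are known constants $\lambda_t>0$ with $|s_t(y)-s_t(y')|\le2\lambda_t$ for all histories and outcomes.

By increasing each $\lambda_t$ by a factor less than two, we arrange that every ratio $\lambda_t/\lambda_{\min}$ is a power of two.

**Phantoms.** Let $z'$ be an independent copy of $z$. For $M\subseteq[n]$, let $z^M$ agree with $z'$ on $M$ and with $z$ elsewhere. Let $x'_t$ be the outcome that $z'_t$ produces at the primal history $h_t$. Define
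$$\Delta_t=F(z^{\{t\}})-F(z),\qquad w_t=\tfrac12\big(s_t(x'_t)-s_t(x_t)\big),\qquad \bar G=\dot f+\sum_t\mathbb E[w_t\Delta_t\mid\omega,z].$$
Note that $|w_t|\le\lambda_t$. Exchanging $z_t$ and $z'_t$ shows that
$$\mathbb E[w_t\Delta_t]=\mathbb E[F s_t(x_t)]-\mathbb E[F s_t(x'_t)]=\mathbb E[F s_t(x_t)].$$
Hence $\mathbb E\bar G=\ell'(\theta)$. The quantity $\bar G$ is our inference target.

**Interaction Energy.** Let $E_t$ integrate out $z_t$, put $L_t=I-E_t$, and write $\|\cdot\|$ for the $L^2$ norm over all randomness. The Efron–Stein decomposition [8] is
$$F=\sum_{S\subseteq[n]}F_S,\qquad F_S=\prod_{t\in S}L_t\prod_{t\notin S}E_t\,F .$$
Its terms are orthogonal. The term $F_S$ depends only on $\omega$ and the seeds in $S$, and $E_tF_S=0$ for $t\in S$. Define
$$H=\Big\|\sum_t\lambda_tL_tF\Big\|^2=\sum_S\Big(\sum_{t\in S}\lambda_t\Big)^2\|F_S\|^2=H_1+H_2, \tag{3.1}$$
where
$$H_1=\sum_t\lambda_t^2\|L_tF\|^2,\qquad H_2=\sum_S\ \sum_{s,t\in S,\ s\ne t}\lambda_s\lambda_t\|F_S\|^2 .$$

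## 4 Inference by Doubling

Put $c_k=2^k\lambda_{\min}$ and
$$K=\max\Big\{2,\ \Big\lceil\log_2\sum_t\lambda_t/\lambda_{\min}\Big\rceil\Big\}.$$
If one common bound is used for all $n\ge4$ sites, then $K=\lceil\log_2n\rceil$. Listing 1 defines the estimator $T$. A site with a larger score bound enters the tournament later.

**Listing 1.** The doubling estimator. Each draw uses fresh randomness.

```
 1  draw ω, z, z′; run the program on z, recording F(z), ḟ, w_1, …, w_n
 2  for each t, draw ξ_t ∈ {−1, +1} with mean w_t / λ_t
 3  T := ḟ;  A := ∅
 4  for k = 0, …, K−1
 5      add to A every site t with λ_t = c_k
 6      for each t ∈ A, draw a fair sign d_t
 7      M⁺ := {t ∈ A : ξ_t d_t = +1};  M⁻ := {t ∈ A : ξ_t d_t = −1}
 8      T := T + c_k · ( F(z^{M⁺}) − F(z^{M⁻}) )
 9      remove from A every t with d_t = +1
10  return T + c_K · Σ_{t ∈ A} ξ_t Δ_t
```

**Theorem 4.1 (Soundness and Accuracy of Doubling).** *Under the standing assumptions, Listing 1 makes at most $2K+2$ runs in expectation, and each has the law of an ordinary run. Its output satisfies $\mathbb E[T\mid\omega,z]=\bar G$, so it is unbiased. Moreover,*
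$$\operatorname{Var}T\le\operatorname{Var}\bar G+2H_1+KH_2\le\operatorname{Var}\bar G+KH .$$

The algorithm does not need to know $H$. Beyond its runs, it does $O(n+K)$ work in expectation, since each site stays in $A$ for at most two rounds on average. Proofs of all numbered results appear in the appendices.

## 5 Comparing with Exact Inference

**Flip Programs.** Suppose every site is a flip $x_t=\mathbf 1[z_t<p_t]$, where $p_t=p_t(\theta,h_t)$. Suppose also that $f$ and $p_t$ are differentiable in $\theta$, with
$$\partial_\theta p_t=\eta_t\,p_t(1-p_t).$$
Thus $\eta_t$ is the derivative of the log-odds. It may be assigned any value when $p_t\in\{0,1\}$. We call $a_t=|\eta_t|$ the *speed* of the flip. Since $s_t(y)=\eta_t(y-p_t)$, the bound on scores reads $a_t\le2\lambda_t$.

Let $D_t$ be the output with $x_t$ forced to $1$, minus the output with $x_t$ forced to $0$, with all other seeds unchanged. Set $D_t=0$ if $p_t\in\{0,1\}$. Write $\eta^\pm=\max(\pm\eta,0)$. The right and left *full phantom estimators* [3, 9] are
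$$\begin{aligned}
G_+&=\dot f+\sum_t\big[\eta_t^+p_t(1-x_t)-\eta_t^-(1-p_t)x_t\big]D_t,\\
G_-&=\dot f+\sum_t\big[\eta_t^+(1-p_t)x_t-\eta_t^-p_t(1-x_t)\big]D_t .
\end{aligned}$$
Reversing the direction of the parameter exchanges their roles. Our benchmark is therefore
$$V_*=\tfrac12\big(\operatorname{Var}G_++\operatorname{Var}G_-\big).$$

**A Factorized Coupling.** To place these estimators in the framework of [2], couple the primal run to a run at $\theta+\varepsilon$ as follows. At its own history $h$, the perturbed run computes $\mathbf 1[z_t<p_t(\theta,h)]$. It then changes this bit with the least probability that gives it mean $p_t(\theta+\varepsilon,h)$. The seeds $(\omega,z)$ are primal, and the decisions to change a bit are residual. Exact inference returns $Z(\varepsilon)$, the expected difference of the two outputs given the seeds.

**Proposition 5.1 (Phantoms as Exact Inference).** *The right and left derivatives of $Z$ at $0$ are $G_+$ and $G_-$. With $W=\sum_ta_tL_tF$,*
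$$G_\pm=\bar G\mp\tfrac12W,\qquad V_*=\operatorname{Var}\bar G+\tfrac14\|W\|^2 .$$

When no $p_t$ depends on earlier flips, this coupling is the common-random-number coupling $\mathsf{flip}_{\mathrm{CRN}}$ of [2]. In that case, $G_\pm$ are the estimators produced by variable elimination.

**The Main Comparison.** The term $\|W\|^2$ has the same form as the energy (3.1). Write $\operatorname{Var}_s$ for the variance over $z_s$ with all other randomness fixed.

**Theorem 5.2 (Doubling versus Exact Inference).** *Consider a flip program with $n\ge4$ sites that satisfies the standing assumptions.*

1. *If all speeds equal a constant $a>0$, take $\lambda_t=a/2$. Then $K=\lceil\log_2n\rceil$ and*
$$\operatorname{Var}T\le\lceil\log_2n\rceil\,V_* .$$
2. *If the speeds are positive constants with ratios at most $\Gamma$, the $\lambda_t$ can be chosen so that $K\le\lceil\log_2(2n\Gamma)\rceil$ and $\operatorname{Var}T\le4KV_*$.*
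3. *Suppose the speeds depend on the history. Assume there are constants $a,\beta>0$ and $\kappa\ge0$ such that, almost surely and for every $t$,*
$$\beta a\le a_t\le a,\qquad\sum_s\operatorname{Var}_s(a_t)\le\kappa a^2 .$$
*Take $\lambda_t=a/2$. Then $K=\lceil\log_2n\rceil$ and $\operatorname{Var}T\le2\beta^{-2}(1+\kappa\beta^{-4})KV_*$.*

In every case, the probabilities $p_t$ and the signs of the $\eta_t$ may depend on the history. In case 1, the mean of $K$ independent copies of $T$ has variance at most $V_*$. For $n=2^{20}$, this takes at most $840$ runs in expectation, whereas evaluating all phantoms takes over a million.

## 6 Lower Bounds on the Number of Runs

**Black-Box Model.** Consider programs that flip $n$ independent coins of bias $\theta$ and return $f(x)$, at $\theta=\frac12$. These programs have constant speed. A *black-box estimator* evaluates the unknown function $f:\{0,1\}^n\to\mathbb R$ at adaptively chosen points. It may be randomized and biased, and may do unlimited computation. It is *$(q,r)$-competitive* if, for every $f$, it makes at most $q$ evaluations in expectation and has mean squared error at most $rV_*(f)$.

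An estimator is *local* if each point it evaluates is one of the following:

- a fresh sample from the program;
- the complement of an earlier point;
- an earlier point with one bit changed.

This class contains the score function estimator, RLOO [16], DisARM [7], BitFlip [18], and full and randomized phantoms. It also contains every particle method whose particles differ from a sampled primal trace in one flip.

**Theorem 6.1 (Cost of Matching Exact Inference).** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $q,r\ge1$:*

1. *every $(q,r)$-competitive black-box estimator satisfies $r\,(2q)^{2q}\ge c\sqrt{n/\log n}$;*
2. *every $(q,r)$-competitive local estimator satisfies $rq\ge cn$.*

Part 1 shows that, for fixed $\delta>0$, a ratio $r\le n^{1/2-\delta}$ requires $q=\Omega(\log n/\log\log n)$. In particular, no constant number of runs comes within a constant factor of exact inference. Part 2 separates doubling from local methods: their product $rq$ is $\Omega(n)$, while that of doubling is $O(\log^2n)$.

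## 7 Applications

### 7.1 The Case Studies of Gradient Inference

Each of the three main models of [2] can be written with flips of constant speed. Theorem 5.2(1) therefore applies to them, for any output that satisfies our regularity assumptions.

- **Queuing.** The odds of an arrival are $\theta/\min(25,X)$, so the speed is $1/\theta$. The same holds for any queuing network in which the odds of each parameter-dependent flip are $\theta$ times a parameter-free function of the history.
- **Option Pricing.** The trinomial probabilities have the form $\alpha^2$, $2\alpha(1-\alpha)$ and $(1-\alpha)^2$. Each step is two independent flips of bias $\alpha$. The payoff may depend on the whole path.
- **Gene Transcription.** For the rate constant $\theta_j$, begin each Gillespie step with a flip that decides whether reaction $j$ fires. Its speed is $1/\theta_j$. The choice among the other reactions and the reparameterized holding times use only $\omega$.

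### 7.2 Agent-Based Models

The next example shows that the gain can be nearly linear in the system size. It covers, for instance, epidemics that run for a bounded number of rounds on a contact network of bounded degree.

**Proposition 7.1 (Vanishing Variance for Large Populations).** *Let $x$ consist of $4\le n\le BN$ independent flips of bias $\theta\in(0,1)$. Let $f=\varphi(\frac1N\sum_{i=1}^NY_i)$, where $Y_i\in[0,1]$ and $|\varphi'|,|\varphi''|\le1$. Suppose each $Y_i$ is a function of at most $B$ flips, and each flip is an argument of at most $B$ of the $Y_i$. Then*
$$\operatorname{Var}T\le\frac{16B^7\lceil\log_2n\rceil}{\theta(1-\theta)\,N}.$$

The estimator is not told the network. For comparison, take $n=N$ even and $f=\frac1N\sum_{t\le N/2}x_t$. The score estimator with any constant baseline then has variance at least $1/4$. So does the phantom estimator at one uniformly chosen site. For fixed $\theta$, doubling improves the product of runs and variance by a factor $\Omega(N/\log^2N)$.

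## 8 Related Work

**Phantom Estimators.** Sums over single-site changes underlie smoothed perturbation analysis [9, 12], measure-valued derivatives [14] and local expectation gradients [24]. StochasticAD [3], ADEV [19] and GradInf [2] automate such constructions. These methods reduce cost by subsampling the changes or by exploiting the structure of the model. We know of no earlier black-box method that matches the full phantom estimators on each program with polylogarithmically many runs.

**Control Variates and Approximations.** Discrete Stein operators [22] give control variates based on learned surrogates. The relaxations of He and Wu [13] are exact on prescribed polynomial classes. Karaca [15] approximates all phantoms of a mean-field particle system in one backward pass, at the price of a bias for finite populations. Wang and Rathinam [26] analyze the score estimator for reaction networks, and find that its relative error does not shrink with system size even after centering.

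**Multilevel and Simultaneous Perturbation Methods.** Geometric levels of corrections come from multilevel Monte Carlo [10], and splitting a sample into halves appears in its antithetic variants [5]. Perturbing many coordinates with random signs is the idea of SPSA [23]. Ron, Rubinfeld, Safra and Weinstein [21] estimate the total influence of a monotone Boolean function, which is a derivative of the kind studied here, from the endpoints of long monotone paths. Their guarantee is a multiplicative approximation with about $\sqrt n$ queries.

**Coin Weighing and Resampling Calculus.** Doubling is the classical way to test whether $n$ coins have equal weight. Kozlov and Vu [17] and Alon and Vũ [1] connected that problem to ill-conditioned matrices, where the scale $\log n/\log\log n$ also arises. Lemma C.1 adapts the determinant argument from that setting. Differences under resampled subsets are standard in Stein's method [6], and the proof of Theorem 5.2(3) is a Bochner-type calculation in the style of [4].

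## 9 Limitations

**The Benchmark.** For history-dependent probabilities, $V_*$ refers to exact inference *given the seeds*. The $\mathsf{flip}_{\mathrm{CRN}}$ primitive of [2] also integrates out the seeds given the outcomes, which can lower the variance further. We do not prove that doubling matches that estimator, which includes the variable elimination estimator for the queue in [2]. In addition, $V_*$ averages the two sides. One side, or a combination of the two, can have much smaller variance than $V_*$, for example when flips are rare.

**Scope.** We treat one direction in parameter space, boundedly many sites and bounded scores. A gradient in $d$ dimensions costs $d$ applications. For primitives other than flips, we prove only the additive bound of Theorem 4.1. If the coupling is poor and $V_*$ is large, the score estimator can still be better. We report no experiments.

**Logarithmic Factors.** The number of runs needed for a constant ratio to $V_*$ lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. We have not determined its exact order.

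## 10 Conclusion

For flips of constant speed, the sum over all phantoms can be estimated from logarithmically many runs, with a logarithmic loss in variance and no structural knowledge of the program. Nearly that many runs are necessary in the black-box model. Reaching this bound requires runs that change many choices at once, since local estimators cannot avoid a linear product of cost and variance ratio.

## A Deferred Material for §4: Proof of Soundness and Accuracy

For $M\subseteq[n]$, define the failure of additivity
$$\mathrm{Rem}(M)=F(z^M)-F(z)-\sum_{t\in M}\Delta_t .$$

**Lemma A.1 (Remainder Bound).** *Let $M,M'$ be fixed disjoint sets. Put $m_S=|M\cap S|$ and $m'_S=|M'\cap S|$. Then*
$$\|\mathrm{Rem}(M)-\mathrm{Rem}(M')\|^2\le2\sum_S\big[m_S(m_S-1)+m'_S(m'_S-1)\big]\|F_S\|^2 .$$

*Proof.* For $J\subseteq S$, let $e_{S,J}=F_S(z^J)$. Given $\omega$, this depends only on the variables $\{z_t:t\in S\setminus J\}\cup\{z'_t:t\in J\}$, and it has mean zero in each of them. Distinct pairs $(S,J)$ give distinct sets of variables. The $e_{S,J}$ are therefore orthogonal, with $\|e_{S,J}\|=\|F_S\|$.

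The contribution of $F_S$ to $\mathrm{Rem}(M)$ is
$$e_{S,M\cap S}-\sum_{t\in M\cap S}e_{S,\{t\}}+(m_S-1)\,e_{S,\emptyset}.$$
It vanishes if $m_S\le1$. Otherwise its squared norm is
$$\big(1+m_S+(m_S-1)^2\big)\|F_S\|^2\le2m_S(m_S-1)\|F_S\|^2 .$$
If the contributions of $F_S$ to both remainders are nonzero, they share only the vector $e_{S,\emptyset}$. Their inner product is then $(m_S-1)(m'_S-1)\|F_S\|^2\ge0$. Summing over $S$ proves the bound. ∎

*Proof of Theorem 4.1.* Let $A_k$ be the active set after line 5 of round $k$, and let $A_K$ be the final active set. Let $M_k^\pm$ be the sets in line 7. Let $d_{k,t}$ be the sign drawn for $t$ in round $k$, with $d_{k,t}=0$ for $t\notin A_k$. Define
$$\mathcal G_k=\sigma\big(\omega,z,z',\xi,(d_{j,t})_{j<k,\,t\in[n]}\big).$$

**Law of the sets.** We have $\lambda_t<c_K$, so every site enters in some round. Given $\mathcal G_0$, the sites proceed independently. If $\lambda_t\le c_k$, then $t\in A_k$ with probability $\lambda_t/c_k$. On that event, $\xi_td_{k,t}$ is a fair sign, whatever the value of $\xi_t$. Hence the pair $(M_k^+,M_k^-)$ is independent of $\mathcal G_0$. Each of the two sets contains the sites independently, with probabilities at most $\lambda_t/(2c_k)$.

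The set $A_K$ is also independent of $\mathcal G_0$, and $\mathbb E|A_K|=\sum_t\lambda_t/c_K\le1$. For $M$ independent of $(\omega,z,z')$, the pair $(\omega,z^M)$ has the law of $(\omega,z)$. This proves both claims about runs.

**Decomposition.** For every site,
$$\sum_{k<K}c_kd_{k,t}+c_K\mathbf 1[t\in A_K]=\lambda_t. \tag{A.1}$$
Indeed, suppose $t$ enters in round $j$ and leaves in round $m$, with $m=K$ for a survivor. The left side is then $c_m-\sum_{k=j}^{m-1}c_k=c_j=\lambda_t$.

Put $R_k=\mathrm{Rem}(M_k^+)-\mathrm{Rem}(M_k^-)$. By definition,
$$F(z^{M_k^+})-F(z^{M_k^-})=\sum_t\xi_td_{k,t}\Delta_t+R_k .$$
Substituting into Listing 1 and using (A.1) gives
$$T=Y+\sum_{k<K}c_kR_k,\qquad Y=\dot f+\sum_t\lambda_t\xi_t\Delta_t .$$

**Orthogonality.** The variable $Y$ is $\mathcal G_0$-measurable, and $R_k$ is $\mathcal G_{k+1}$-measurable. Given $\mathcal G_k$, negating all the signs of round $k$ preserves their law and exchanges $M_k^+$ with $M_k^-$. Thus $\mathbb E[R_k\mid\mathcal G_k]=0$. Also $\mathbb E[Y\mid\omega,z]=\bar G$, since $\lambda_t\xi_t$ has conditional mean $w_t$. It follows that $\mathbb E[T\mid\omega,z]=\bar G$ and
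$$\operatorname{Var}T=\operatorname{Var}\bar G+\|Y-\bar G\|^2+\sum_{k<K}c_k^2\|R_k\|^2. \tag{A.2}$$

**First-order term.** Given $(\omega,z)$, the term $\lambda_t\xi_t\Delta_t$ depends only on $z'_t$ and the randomness used to draw $\xi_t$. These terms are therefore conditionally independent. Since $\|\Delta_t\|^2=2\|L_tF\|^2$,
$$\|Y-\bar G\|^2\le\sum_t\lambda_t^2\|\Delta_t\|^2=2H_1 .$$

**Remainders.** Condition on $(M_k^+,M_k^-)$, which is independent of $(\omega,z,z')$, and apply Lemma A.1. For either set, the count $m_S$ satisfies
$$\mathbb E[m_S(m_S-1)]\le\frac1{4c_k^2}\sum_{s,t\in S,\ s\ne t}\lambda_s\lambda_t .$$
Hence $c_k^2\|R_k\|^2\le H_2$ for every $k$. Substitute these bounds into (A.2), and use $K\ge2$ for the last inequality of the theorem. ∎

## B Deferred Material for §5: Proofs of the Comparison

*Proof of Proposition 5.1.* Fix $(\omega,z)$. There are finitely many histories, and at each one a bit is changed with probability $O(|\varepsilon|)$. Two or more changes therefore contribute $O(\varepsilon^2)$ to $Z$. With no change, the two runs have the same outcomes, and the contribution is $\varepsilon\dot f+o(\varepsilon)$.

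Consider a single change at site $t$. If $x_t=0$, it has probability $(\varepsilon\eta_t)^+p_t+o(\varepsilon)$, and the difference in outputs tends to $D_t$. If $x_t=1$, it has probability $(\varepsilon\eta_t)^-(1-p_t)+o(\varepsilon)$, and the difference tends to $-D_t$. Dividing by $\varepsilon$ and taking one-sided limits gives $G_\pm$.

Next, $w_t=\eta_t(x'_t-x_t)/2$ and $\Delta_t=(x'_t-x_t)D_t$, where $D_t$ does not depend on $z'$. Thus
$$\mathbb E[w_t\Delta_t\mid\omega,z]=\tfrac12\eta_t\big[p_t(1-x_t)+(1-p_t)x_t\big]D_t,$$
which gives $\bar G=(G_++G_-)/2$.

Given the other seeds, $F$ depends on $z_t$ only through $x_t$. So $L_tF=(x_t-p_t)D_t$, and
$$G_--G_+=\sum_ta_t(x_t-p_t)D_t=W .$$
Finally, $\mathbb EW=0$ because $a_t$ does not depend on $z_t$. The formula for $V_*$ follows from the parallelogram law. ∎

*Proof of Theorem 5.2.* By Theorem 4.1 and Proposition 5.1, a bound $H\le C\|W\|^2/4$ with $C\ge1$ implies $\operatorname{Var}T\le CKV_*$. We prove such a bound in each case.

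**Case 1.** Here $H=\|W\|^2/4$ exactly.

**Case 2.** Take $\lambda_t=\frac12a_{\min}2^{\lceil\log_2(a_t/a_{\min})\rceil}$. Then $a_t/2\le\lambda_t<a_t$ and $\sum_t\lambda_t/\lambda_{\min}<2n\Gamma$. The speeds are constants, so (3.1) gives
$$H\le\sum_S\Big(\sum_{t\in S}a_t\Big)^2\|F_S\|^2=\|W\|^2 .$$

**Case 3.** By homogeneity, assume $a=1$. Put $u_t=L_tF$, $v_{st}=L_sL_tF$ and $\mathcal E=\sum_t\|u_t\|^2$. The $L_t$ are commuting orthogonal projections, so
$$4H=\mathcal E+2\sum_{s<t}\|v_{st}\|^2 .$$

Fix $s<t$. Neither $a_s$ nor $a_t$ depends on $z_t$, and $a_s$ does not depend on $z_s$. Move $L_t$ from $u_t$ onto $u_s$, and then write $u_t=v_{st}+E_su_t$. This gives
$$\mathbb E[a_su_s\,a_tu_t]=\mathbb E[a_sa_tv_{st}u_t]=\mathbb E[a_sa_tv_{st}^2]+\mathbb E[a_s(L_sa_t)\,v_{st}\,E_su_t].$$
In the last term, we replaced $a_t$ by $L_sa_t$ using $E_sv_{st}=0$.

The first term is at least $\beta^2\|v_{st}\|^2$. By Young's inequality and then Jensen's inequality, the second has absolute value at most
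$$\frac{\beta^2}2\|v_{st}\|^2+\frac1{2\beta^2}\,\mathbb E\big[\operatorname{Var}_s(a_t)\,u_t^2\big].$$
Expanding $\|W\|^2$ and summing over pairs, we obtain
$$\|W\|^2\ge\beta^2\mathcal E+\beta^2\sum_{s<t}\|v_{st}\|^2-\kappa\beta^{-2}\mathcal E\ge2\beta^2H-\kappa\beta^{-2}\mathcal E. \tag{B.1}$$

To bound $\mathcal E$, note that $\|F-F_\emptyset\|^2\le\mathcal E$. Therefore
$$\beta\mathcal E\le\sum_t\mathbb E[a_tu_t^2]=\mathbb E[W(F-F_\emptyset)]\le\|W\|\sqrt{\mathcal E},$$
so $\mathcal E\le\beta^{-2}\|W\|^2$. Substituting into (B.1) gives $4H\le2\beta^{-2}(1+\kappa\beta^{-4})\|W\|^2$. ∎

## C Deferred Material for §6: Proof of the Lower Bounds

In this appendix, $\|\cdot\|_2$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. For a subspace $U\subseteq\mathbb R^n$, let $\rho(U)$ be the squared length of the projection of $\mathbf 1$ onto $U$.

**Lemma C.1 (Balanced Weighings).** *Let $m\ge1$ and $\tau\ge1$. If $U$ is spanned by at most $m$ sign vectors whose coordinate sums have absolute value at most $\tau$, then $\rho(U)\le9m^m\tau$.*

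*Proof.* Let $v\in U$ be a unit vector, and let $J=\{t:|v_t|>\tau^{-1/2}\}$. Then $|J|\le\tau$, so $|\sum_{t\in J}v_t|\le\sqrt\tau$.

Delete the coordinates in $J$. The restricted spanning vectors have coordinate sums of absolute value at most $2\tau$. Choose among them a basis $y_1,\dots,y_k$ of their span, with $k\le m$, and write the restriction of $v$ as $\sum_j\alpha_jy_j$.

Choose $k$ coordinates on which the $y_j$ form an invertible sign matrix. Its determinant is a nonzero multiple of $2^{k-1}$. Cramer's rule and Hadamard's inequality give $|\alpha_j|\le2^{1-k}k^{k/2}\tau^{-1/2}$. Since $k\le2^{k-1}$, we have $\sum_j|\alpha_j|\le m^{m/2}\tau^{-1/2}$.

Thus $|\sum_{t\notin J}v_t|\le2m^{m/2}\sqrt\tau$, and $|\langle\mathbf 1,v\rangle|\le3m^{m/2}\sqrt\tau$. Maximizing over $v$ proves the claim. ∎

*Proof of Theorem 6.1.* Since $q,r\ge1$, we may assume that $n$ is large, by decreasing $c$.

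**The hard programs.** Write $\sigma=2x-\mathbf 1$ and $\tau=3\sqrt{n\log n}+2$. For $b\in\mathbb R^n$, define
$$f_b(x)=\langle b,\sigma\rangle\,\mathbf 1\big[|\langle\mathbf 1,\sigma\rangle|\le\tau\big].$$
Hoeffding's inequality gives $\Pr(|\langle\mathbf 1,\sigma\rangle|>\tau-2)\le2n^{-9/2}$.

Here $G_+=2\sum_t(1-x_t)D_t$ and $G_-=2\sum_tx_tD_t$, and both are linear in $f$. For the untruncated function $\langle b,\sigma\rangle$, each has variance $4\|b\|_2^2$. Truncation changes $G_\pm$ only when $|\langle\mathbf 1,\sigma\rangle|>\tau-2$, and then by at most $4n^{3/2}\|b\|_2$. This change has second moment at most $32n^{-3/2}\|b\|_2^2\le\|b\|_2^2$. Hence $V_*(f_b)\le9\|b\|_2^2$.

The score is $2\langle\mathbf 1,\sigma\rangle$. By symmetry among the coordinates,
$$\ell'(\tfrac12)=2\gamma\langle\mathbf 1,b\rangle,\qquad\gamma=\tfrac1n\,\mathbb E\big[\langle\mathbf 1,\sigma\rangle^2;\ |\langle\mathbf 1,\sigma\rangle|\le\tau\big]\ge\tfrac12 .$$

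**The prior.** Draw $b=\mu\mathbf 1+g$, where $\mu$ and the entries of $g$ are independent standard Gaussians. Then $\mathbb E\|b\|_2^2=2n$. A $(q,r)$-competitive estimator therefore has average squared error at most $18nr$.

Condition on the estimator's internal randomness. Each evaluation reveals either $\langle b,\sigma\rangle$ or nothing. Let $U$ be the span of the queried vectors $\sigma$ for which the inner product is revealed. Every query, and the decision to stop, is a function of earlier answers. So the posterior of $b$ is the prior conditioned on the projection of $b$ onto $U$.

Let $e$ be the projection of $\mathbf 1$ onto $U$, and put $\rho=\rho(U)$. The posterior variance of $\mu$ is $1/(1+\rho)$. In the identity
$$\langle\mathbf 1,b\rangle=\langle e,b\rangle+(n-\rho)\mu+\langle\mathbf 1-e,g\rangle,$$
the first term is known. The last term is independent of $\mu$ and of the observations, and has variance $n-\rho$. The posterior variance of $\langle\mathbf 1,b\rangle$ is thus $(n-\rho)(n+1)/(1+\rho)$.

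Suppose that $\rho\le\rho_0$ with probability at least $1/4$, for some $\rho_0\ge1$. If $\rho_0\le n/2$, the average squared error is at least $n^2/(16\rho_0)$. Hence
$$r\rho_0\ge n/288. \tag{C.1}$$
If $\rho_0>n/2$, then (C.1) holds because $r\ge1$.

Put $m=\lfloor2q\rfloor$. By Markov's inequality, the estimator makes at most $m$ evaluations with probability at least $1/2$.

**Part 1.** Only points with $|\langle\mathbf 1,\sigma\rangle|\le\tau$ reveal anything. By Lemma C.1, we may take $\rho_0=9m^m\tau$ in (C.1), which proves part 1.

**Part 2.** Reveal $\langle b,\sigma\rangle$ at every evaluation, which can only help the estimator. We may assume $m\le c_0n$ for a small absolute constant $c_0$, since otherwise the claim follows from $r\ge1$.

Let $\Xi$ be the $n\times m$ sign matrix of the first $m$ fresh samples, drawn in advance. If there are at most $m$ evaluations, locality places $U$ inside the span of the columns of $\Xi$ and the coordinate vectors indexed by some set $J$ of size $m$. Let $\Xi_J$ be $\Xi$ with the rows in $J$ deleted. Writing $s_{\min}$ and $s_{\max}$ for extreme singular values, we have
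$$\rho\le m+\frac{\|\Xi_J^\top\mathbf 1\|_2^2}{s_{\min}(\Xi_J)^2},\qquad\|\Xi_J^\top\mathbf 1\|_2\le\|\Xi^\top\mathbf 1\|_2+s_{\max}(\Xi)\sqrt m. \tag{C.2}$$

We use the following case of [25, Theorem 4.6.1]. There is an absolute constant $C$ such that, for $N\ge m$ and $u\ge0$, all singular values of an $N\times m$ matrix of independent fair signs lie within $C(\sqrt m+u)$ of $\sqrt N$, with probability at least $1-2e^{-u^2}$.

Take $u=\sqrt n/(8C)$, and choose $c_0$ small enough that $\binom nm\le e^{u^2/2}$. Decrease $c_0$ further if necessary, and take a union bound over $J$. With probability at least $7/8$, we have $s_{\max}(\Xi)\le2\sqrt n$ and $s_{\min}(\Xi_J)\ge\sqrt n/2$ for every $J$. Since $\mathbb E\|\Xi^\top\mathbf 1\|_2^2=nm$, we also have $\|\Xi^\top\mathbf 1\|_2^2\le8nm$ with probability at least $7/8$.

These events, together with the bound of $m$ evaluations, hold with probability at least $1/4$. On their intersection, (C.2) gives
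$$\rho\le m+4(\sqrt8+2)^2m\le95m .$$
Applying (C.1) with $\rho_0=95m$ proves part 2. ∎

## D Deferred Material for §7: Proof of Proposition 7.1

*Proof.* Let $\partial_t$ denote the difference between setting $x_t=1$ and $x_t=0$, so that $D_t=\partial_tf$. We have $|\partial_tf|\le B/N$.

Fix $s$, and consider $t\ne s$. If $s$ and $t$ are not arguments of a common $Y_i$, their effects on the average are additive, and $|\partial_s\partial_tf|\le B^2/N^2$. There are at most $B^2$ other values of $t$, and each has $|\partial_s\partial_tf|\le2B/N$. Therefore $\sum_{t\ne s}|\partial_s\partial_tf|\le3B^3/N$.

The phantom estimators are $G_+=\sum_t(1-x_t)\partial_tf/(1-\theta)$ and $G_-=\sum_tx_t\partial_tf/\theta$. Hence
$$|\partial_sG_\pm|\le\frac{4B^3}{\theta(1-\theta)N}.$$
The Efron–Stein inequality gives
$$\operatorname{Var}G_\pm\le\theta(1-\theta)\sum_s\|\partial_sG_\pm\|^2\le\frac{16B^7}{\theta(1-\theta)N}.$$
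All flips have speed $1/(\theta(1-\theta))$, so Theorem 5.2(1) completes the proof. ∎
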